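# Smoothed Data Is as Good as Designed Data: The Critical Dimension for Smooth Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

The speed at which a very wide two-layer network fits its training set is governed by the smallest eigenvalue of a Gram matrix. For tanh, Panigrahi, Shetty and Goyal showed that this eigenvalue is superpolynomially small when $n$ points span $O(\log^{0.75}n)$ dimensions, and at least inverse polynomial when they are randomly perturbed in $n^{\Omega(1)}$ dimensions. We ask how perturbed data compares with the best data one could design. We show that noise of size $\sigma$ makes any dataset as well conditioned as the best dataset of diameter $\sigma$, up to constants in the exponent and polynomial factors. This determines the smoothed behavior of the standard smooth activations in every dimension $d$ and at every noise level.

- For tanh and swish, the exponent is $p\log(1+(p\sigma^2)^{-1/3})$, where $p$ is the least degree with at least $n$ monomials in $d$ variables. For GELU it is $p\log(1+1/\sigma)$.
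- The critical dimension for tanh is $(2+o(1))\log n/\log\log n$. Below it, no dataset is polynomially conditioned. Above it, every dataset is, after a perturbation of constant size.

The main step is a smoothed analysis of Khatri–Rao powers of unbounded order that does not use polynomial anticoncentration.

## 1 Introduction

Gradient descent on a sufficiently wide network behaves like a kernel method (Jacot et al., 2018). The width and the number of steps needed to fit $n$ labels are then polynomial in $n$ and $1/\lambda_{\min}$, where $\lambda_{\min}$ is the smallest eigenvalue of the Gram matrix of the gradients (Du et al., 2019).

**Smooth activations and dimension.** Panigrahi, Shetty and Goyal (2020), henceforth PSG, found that $\lambda_{\min}$ depends strongly on the activation. If the activation has a kink, separation of the data points is enough to make $\lambda_{\min}$ large. If it is smooth, the dimension matters as well.

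Their two results for tanh concern different kinds of data. The negative result covers every low-dimensional dataset, including one designed to be easy. The positive result covers *smoothed* data in the sense of Spielman and Teng (2004), where an adversary chooses the points and noise is then added. The wide gap between the results might therefore reflect a real difference: a designer can space points evenly, while noisy points form clusters and inherit structure from the adversary. How much worse is smoothed data than designed data?

**Our results in brief.** We prove two bounds with the same form, for an arbitrary activation.

- Every dataset of diameter $O(\sigma)$ has many eigenvalues below an explicit quantity.
- Every dataset perturbed by noise of size $\sigma$ has all eigenvalues above that quantity, after its constants are changed and a lower-order factor is included.

For the usual smooth activations these bounds match, and they say exactly when $\lambda_{\min}\ge n^{-O(1)}$.

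## 2 Preliminaries

Unless stated otherwise, $n\ge4$, $d\ge2$, $D:=d-1$ and $0<\sigma\le1$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

The data $X=(x_1,\dots,x_n)$ lies on the unit sphere $\mathbb S^{d-1}$. The network is $m^{-1/2}\sum_{l=1}^m a_l\phi(w_l^Tx)$, with standard Gaussian weights. Its *$G$-matrix* at initialization is
$$G^{(0)}_{ij}=\frac1m\sum_{l=1}^m a_l^2\,\phi'(w_l^Tx_i)\,\phi'(w_l^Tx_j)\,\langle x_i,x_j\rangle,$$
and $G^\infty$ is its expectation over the weights. Eigenvalues are ordered $\lambda_1\ge\dots\ge\lambda_n$.

For $z\sim\mathcal N(0,1)$, we assume $0<\mathbb E\phi'(z)^4<\infty$ and scale $\phi$ so that $\mathbb E\phi'(z)^2=1$. Let $b_k$ be the square of the $(k-1)$-th coefficient of $\phi'$ in the orthonormal Hermite basis. Then
$$G^\infty_{ij}=\sum_{k\ge1}b_k\langle x_i,x_j\rangle^k. \tag{1}$$
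Put $B_k:=\sum_{j\ge k}b_j$, so that $B_1=1$. Write $\mu_k(X)$ for the smallest eigenvalue of $(\langle x_i,x_j\rangle^k)_{i,j}$. This is the Gram matrix of the Khatri–Rao power $[x_1^{\otimes k},\dots,x_n^{\otimes k}]$.

**Definition 2.1.** A dataset is *$\sigma$-smoothed* if $x_i=(c_i+g_i)/\|c_i+g_i\|$, where the centers $c_i\in\mathbb S^{d-1}$ are arbitrary and the $g_i\sim\mathcal N(0,\frac{\sigma^2}{d}I_d)$ are independent.

This is the model of PSG, with $\mathbb R^d$ the subspace in which noise is added. We do not require the centers to be separated.

**Definition 2.2.** The *interpolation degree* $p=p(n,d)$ is the least positive integer with $\binom{p+D}{p}\ge n$.

Fact A.1 gives
$$p\asymp Dn^{1/D}\ \text{ if } D\le256\log n,\qquad p\asymp1+\frac{\log n}{\log(2D/\log n)}\ \text{ if } D\ge\log n. \tag{2}$$
Our bounds use the following exponent, defined for real $q>0$, and error term:
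$$\mathcal E_\phi(q,\sigma):=\min_{k\in\mathbb N,\,k\ge q}\Big\{\log\frac1{B_k}+q\log\Big(1+\frac q{k\sigma^2}\Big)\Big\},\qquad \Delta:=\log n+\Big(\frac{\log n}d\Big)^2 .$$

## 3 Review of Relevant Prior Work

For tanh and $d=O(\log^{0.75}n)$, PSG prove $\lambda_{\min}\le\exp(-\Omega(n^{1/(2d)}))$. They cancel a polynomial approximation of $\phi'$ by counting dimensions, and our upper bound follows that plan. Related estimates of eigenvalue decay appear in Belkin (2018) and Murray et al. (2023).

For smoothed data with $d=\Omega(\log n)$, PSG prove that, with probability $1-\kappa$,
$$\lambda_{\min}(G^\infty)\ge\frac{b_k}{n}\Big(\frac{c\,\kappa\sigma}{nk\sqrt d}\Big)^{2k}\quad\text{whenever }\binom dk\ge n .$$
Following Anderson et al. (2014), they apply the Carbery–Wright inequality to one column at a time. The union bound costs a factor $n^{-2k}$, so the result is polynomial only for $d=n^{\Omega(1)}$.

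Bhaskara et al. (2019, 2024) obtain exponentially small failure probabilities for tensor powers of bounded order. Vershynin (2020) allows growing order, but requires the tensor factors to be independent. Montanari and Zhong (2022) treat the Gram matrix for random data in polynomially large dimension.

A second approach uses only the smallest distance between points (Narcowich et al., 1998; Oymak and Soltanolkotabi, 2020; Karhadkar et al., 2024). For smoothed data this distance can be about $\sigma n^{-2/D}$. Gershgorin's theorem then gives, for tanh, an exponent of about $\sqrt{\log n}\,n^{2/D}/\sigma$. For constant $\sigma$, this is already $O(\log n)$ at about twice the critical dimension. However, its dependence on $\sigma$ is exponentially worse than the truth, and in fixed dimension it is roughly the cube of the true exponent.

## 4 Main Results

### 4.1 General activations

**Negative result.** The first theorem limits what a designer can achieve. With $\sigma=1$ it applies to every dataset.

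**Theorem 4.1.** *Let $n\ge2$ and suppose $\|x_i-x_j\|\le2\sigma$ for all $i,j$. Then*
$$\lambda_j(G^\infty)\le4n\exp\big(-\tfrac12\mathcal E_\phi(p/16,\sigma)\big)\qquad\text{for all } j>n/2 .$$
*For every width $m$, the same holds for $G^{(0)}$ with probability at least $1-1/n$, with $4n^3$ in place of $4n$.*

**Positive result.** Smoothed data attains a bound of the same form.

**Theorem 4.2.** *For every $\sigma$-smoothed dataset, with probability at least $1-1/n$,*
$$\lambda_{\min}(G^\infty)\ge\lambda:=\exp\big(-\mathcal E_\phi(Cp,\sigma)-C\Delta\big).$$
*If $m\ge12n^3\lambda^{-2}\,\mathbb E\phi'(z)^4$, then $\lambda_{\min}(G^{(0)})\ge\lambda/2$ with probability at least $1-2/n$.*

This follows from a statement about Khatri–Rao powers.

**Theorem 4.3.** *Let $X$ be $\sigma$-smoothed and let $k\ge Cp$. With probability at least $1-1/n$,*
$$\mu_k(X)\ge e^{-C\Delta}\Big(1+\frac{Cp}{k\sigma^2}\Big)^{-Cp}.$$

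The range of $k$ is optimal up to $C$, because $\mu_k(X)=0$ for $k<p$. The factor $e^{-C\Delta}$ replaces the earlier loss of $n^{-\Omega(p)}$. It is inverse polynomial once $d\ge\sqrt{\log n}$.

### 4.2 Standard smooth activations

**Theorem 4.4.** *Let*
$$H:=\begin{cases}p\log\big(1+(p\sigma^2)^{-1/3}\big)&\text{for tanh, sigmoid, softplus and swish,}\\[2pt] p\log(1+1/\sigma)&\text{for erf and GELU.}\end{cases}$$

1. *Every $\sigma$-smoothed dataset has $\lambda_{\min}(G^\infty)\ge n^{-C}e^{-CH}$ with probability at least $1-1/n$.*
2. *Every dataset of diameter at most $2\sigma$ has $\lambda_{\min}(G^\infty)\le Cn\,e^{-cH}$.*
3. *The bound in part 2 also holds, with probability at least $1-e^{-n/8}$, for smoothed data whose centers lie within $\sigma$ of a common point.*

For example, tanh with fixed $d$ and $\sigma$ has $\lambda_{\min}(G^\infty)=\exp(-\Theta(n^{2/(3(d-1))}))$ with high probability, whatever the centers are.

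Now let $n\to\infty$ with $d=d(n)$. Call the data *polynomially conditioned* if $\lambda_{\min}(G^\infty)\ge n^{-O(1)}$. For smoothed data we require this with probability tending to one, for every choice of centers.

**Corollary 4.5 (critical dimension).** *Fix $\sigma$. For tanh, sigmoid, softplus and swish, the following are equivalent:*

1. *Some sequence of datasets is polynomially conditioned.*
2. *$\sigma$-smoothed data is polynomially conditioned.*
3. $\dfrac{\log n}{d}\le\dfrac12\log\log n+\log\log\log n+O(1)$.

*For erf and GELU the same holds with condition 3 replaced by $d=\Omega(\log n)$.*

Thus in dimension $3\log n/\log\log n$, swish is polynomially conditioned on all smoothed data, while GELU is polynomially conditioned on no data.

**Corollary 4.6 (critical noise).** *Let $\log n\le D\le n$ and $\sigma=\sigma(n)$. For tanh, $\sigma$-smoothed data is polynomially conditioned if and only if*
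$$\sigma\sqrt{\log n}\ \ge\ \Big(\frac{\log n}{2D}\Big)^{O(1)}.$$

In dimension $\log^2n$, any inverse-polylogarithmic noise suffices. For inverse-polynomial noise, the dimension $n^{\Omega(1)}$ assumed by PSG is necessary.

## 5 Extensions

The statements about $G^\infty$ in Theorems 4.1 and 4.2 use only the expansion (1). They hold for every dot-product kernel with nonnegative coefficients summing to one. This includes the normalized infinite-width kernels of deep networks and of networks with a trained output layer.

The centers may be random, provided they are independent of the noise. In particular, uniformly random data is covered with $\sigma=1$.

For the activations of Theorem 4.4, the convergence theorem of Du et al. (2019) turns polynomial conditioning into training at polynomial width in polynomially many steps. In the other direction, the linearized gradient flow on independent random sign labels has expected squared error at least $\sum_je^{-2\lambda_jt}$ at time $t$. By Theorem 4.1, this is $\Omega(n)$ until $t$ reaches the reciprocal of the stated bound.

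## 6 Proof Sketch

**Negative result.** The function $t^k$ is an average of Chebyshev polynomials whose degree is given by a lazy random walk. We cancel the low degrees and bound the probability that the walk reaches a high degree.

**Positive result.** As in earlier work, we bound the distance from each $x_i^{\otimes k}$ to the span of the other columns. In place of anticoncentration we use a counting argument: only a few members of a well-conditioned design can lie near a given low-dimensional subspace.

When $d$ is at least a large multiple of $\log n$, a design with $n^4$ points needs degree only $O(p)$. We view $x_i$ as a random member of such a design, and the counting argument finishes the proof.

In lower dimension, degree $O(p)$ allows a design with only $C^dn$ points. We then proceed in two steps.

1. We fix $x_i$ and rotate it to each design point in turn, rotating the other centers with it. A coupling due to Wilson (2000) realizes all the rotated datasets inside one set of expected size at most $7^dn$. Counting now gives constant success probability for *every* position of $x_i$.
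2. An inequality of Talagrand (1995) shows that, with high probability, all but a few data points lie in the union of two successful datasets. We multiply the two corresponding polynomials and add one factor for each remaining point.

Raising the success probability in this way multiplies the degree by only three.

## 7 Conclusion

For the standard smooth activations, noise of size $\sigma$ achieves the same exponent, up to constants, as the best placement of points at that scale. We have not determined the leading constants or the polynomial factors. For activations with a kink, where those factors are the main issue, bounds based on separation remain more informative. It would be interesting to know whether Theorem 4.3 holds already at $k=(1+o(1))p$ as $p\to\infty$, and whether $\Delta$ can be replaced by $\log n$ in bounded dimension.

## A Preliminary Facts and Definitions

Write $\beta:=D/\log n$.

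**Fact A.1.** *The estimates (2) hold.*

*Proof.* We use $(1+a/b)^b\le\binom{a+b}{b}\le(e(1+a/b))^b$. The left inequality gives $p\le\lceil Dn^{1/D}\rceil$. Since $(1+D/t)^t$ increases with $t$, it also gives $p\le\lceil\log n/\log\beta\rceil$ when $\beta\ge e$. These imply both upper bounds.

The right inequality gives $p+D\ge Dn^{1/D}/e$. With $t=p/\log n$, it also gives $1\le t\log(e(1+\beta/t))$. Put $\beta'=\max(\beta,1)$. If $t\le1$, the last expression is at most $t\log(2e\beta')+1/e$. Hence in all cases $p\ge\log n/(2\log(2e\beta'))$. This is the second lower bound. When $\beta\le256$ it implies $p\ge cD$, which gives the first. ∎

For $x\in\mathbb S^{d-1}$ and a finite set $S\subset\mathbb S^{d-1}$, define
$$P_k(x,S):=\operatorname{dist}^2\big(x^{\otimes k},\ \operatorname{span}\{y^{\otimes k}:y\in S\}\big).$$
This quantity cannot increase when $S$ grows, and it is unchanged when $x$ and $S$ are rotated together.

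**Fact A.2 (Rudelson and Vershynin, 2009).** $\mu_k(X)\ge\frac1n\min_iP_k(x_i,\{x_j:j\ne i\})$.

**Fact A.3.** *$P_{k+l}(x,S\cup T)\ge P_k(x,S)\,P_l(x,T)$. In particular, $P_k(x,S)$ is nondecreasing in $k$.*

*Proof.* Assume the right side is positive. Let $u$ be the normalized component of $x^{\otimes k}$ orthogonal to the span defined by $S$, and define $u'$ likewise for $l$ and $T$. The unit tensor $u\otimes u'$ is orthogonal to $y^{\otimes(k+l)}$ for every $y\in S\cup T$. Its squared inner product with $x^{\otimes(k+l)}$ is the right side. For the last claim take $T=\emptyset$. ∎

**Fact A.4 (Talagrand, 1995, Theorem 3.1.1).** *Let $g=(g_1,\dots,g_N)$ have i.i.d. entries in $\mathbb R^d$, and let $A\subset(\mathbb R^d)^N$ be compact. Put*
$$f(g):=\min_{y,y'\in A}\#\{j:g_j\ne y_j\text{ and }g_j\ne y'_j\}.$$
*Then $\mathbb E\,2^{f(g)}\le\Pr(g\in A)^{-2}$.*

## B Upper Bound on the Eigenvalues

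*Proof of Theorem 4.1.* Let $N_j=\binom{j+D}{D}$ and $\ell=\lceil p/8\rceil$. We first check that the polynomials of degree less than $\ell$ form a space of dimension at most $n/2$ on the sphere.

For $\ell=1$ the dimension is one. Otherwise $\ell\le p/4$, and the dimension is at most $N_{\ell-1}+N_{\ell-2}\le2N_{\ell-1}$. Since $N_{j-1}/j$ is nondecreasing and $N_{p-1}<n$, this is less than $n/2$. Hence the space
$$\mathcal Z:=\Big\{\zeta\in\mathbb R^n:\ \sum_i\zeta_iQ(x_i)=0\text{ whenever }\deg Q<\ell\Big\}$$
has dimension at least $n/2$.

Next we use a lazy version of the approximation of Newman and Rivlin (1976). Let $Y_k$ be a sum of $k$ independent steps, each equal to $\pm1$ with probability $\sigma^2/2$ apiece and to $0$ otherwise. Every inner product $t=\langle x_i,x_j\rangle$ lies in $[1-2\sigma^2,1]$, so we can write $t=1-\sigma^2+\sigma^2\cos\theta$. Then
$$t^k=\mathbb E\cos(Y_k\theta).$$
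For each value of $Y_k$, the function $\cos(Y_k\theta)$ is a polynomial of degree $|Y_k|$ in $t$. Thus $t^k$ is within $\Pr(|Y_k|\ge\ell)$ of a polynomial of degree less than $\ell$.

This probability is zero for $k<\ell$. By Bennett's inequality it is always at most $2(1+\ell/(k\sigma^2))^{-\ell/2}$. It is therefore at most $2\psi_k$, where
$$\psi_k:=\Big(1+\frac q{k\sigma^2}\Big)^{-q}\mathbf 1_{k\ge q},\qquad q=p/16 .$$
For a unit vector $\zeta\in\mathcal Z$ the polynomial part cancels, so
$$\zeta^TG^\infty\zeta\le\|\zeta\|_1^2\sum_k2b_k\psi_k\le2n\sum_kb_k\psi_k .$$

Write $\mathcal E=\mathcal E_\phi(q,\sigma)$. The sequence $\psi_k$ is nondecreasing, and $B_k\psi_k\le e^{-\mathcal E}$. Hence
$$\sum_kb_k\psi_k=\int_0^1\sum_{k:\psi_k>s}b_k\,ds\le\int_0^1\min\Big(1,\frac{e^{-\mathcal E}}s\Big)ds\le\int_0^1\sqrt{\frac{e^{-\mathcal E}}s}\,ds=2e^{-\mathcal E/2}.$$
The minimax principle gives the bound for $G^\infty$.

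The space $\mathcal Z$ does not depend on the weights, so the trace of $G^{(0)}$ on $\mathcal Z$ has expectation at most $4n^2e^{-\mathcal E/2}$. Markov's inequality gives the bound for $G^{(0)}$. ∎

## C Lower Bound on the Lowest Eigenvalue for Smoothed Data

**Lemma C.1 (counting).** *Let $V,T\subset\mathbb S^{d-1}$ be finite, with $\mu_k(V)\ge\mu>0$. At most $2|T|$ points $v\in V$ satisfy $P_k(v,T)<\mu/2$.*

*Proof.* Suppose there are $b$ such points, and let $A$ have their $k$-th tensor powers as columns. All $b$ singular values of $A$ are at least $\sqrt\mu$. Let $\Pi$ be the projection onto $\operatorname{span}\{y^{\otimes k}:y\in T\}$. Since $\Pi A$ has rank at most $|T|$, the Eckart–Young theorem gives
$$(b-|T|)\mu\le\|A-\Pi A\|_F^2\le b\mu/2 .$$
Hence $b\le2|T|$. ∎

### C.1 High dimension

*Proof of Theorem 4.3 for $D\ge256\log n$.* Put $N=n^4$ and $\ell=\lceil20\log n/\log\beta\rceil$. By (2), $\ell\le Cp$. Let $k\ge\ell$.

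Two independent uniform unit vectors in $\mathbb R^D$ have inner product exceeding $4/\sqrt\beta$ in absolute value with probability at most $2n^{-8}$. Hence there are unit vectors $\omega_1,\dots,\omega_N\in\mathbb R^D$ whose pairwise inner products are at most $4/\sqrt\beta\le\beta^{-1/4}$ in absolute value. Let $\Omega$ be their Gram matrix. For $j\ge\ell$, the entrywise power $\Omega^{\odot j}$ has off-diagonal entries of size at most $n^{-5}$, so $\Omega^{\odot j}\succeq\frac12I$.

Fix $i$. Condition on $S=\{x_j:j\ne i\}$ and on the angle $\theta$ between $x_i$ and $c_i$. Let $Q$ be a uniformly random linear isometry from $\mathbb R^D$ to $c_i^\perp$, and set
$$V=\{c_i\cos\theta+Q\omega_a\sin\theta:\ a\le N\}.$$
Each point of $V$ has the conditional law of $x_i$. The $k$-th entrywise power of the Gram matrix of $V$ is $\mathbb E\,\Omega^{\odot J}$, where $J\sim\operatorname{Bin}(k,\sin^2\theta)$.

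Split the trials into $\ell$ groups of at least $k/(2\ell)$ trials each, and require a success in every group. Using $1-e^{-s}\ge(1+1/s)^{-1}$, we get
$$\mu_k(V)\ge\tfrac12\Pr(J\ge\ell)\ge\mu:=\tfrac12\Big(1+\frac{2\ell}{k\sin^2\theta}\Big)^{-\ell}.$$
Averaging Lemma C.1 over $Q$ gives $\Pr(P_k(x_i,S)<\mu/2)\le2n/N=2n^{-3}$.

By chi-square tail bounds, with probability at least $1-2e^{-D/16}$ we have $\|g_i\|\le2$, and the component of $g_i$ orthogonal to $c_i$ has norm at least $\sigma/2$. Then $\sin\theta\ge\sigma/6$. A union bound over $i$ and Fact A.2 give
$$\mu_k(X)\ge\frac1{4n}\Big(1+\frac{72\ell}{k\sigma^2}\Big)^{-\ell},$$
with failure probability at most $2n^{-2}+2n^{-15}\le1/n$. ∎

### C.2 A well-conditioned design

The next proof uses localized test functions, a standard method in scattered-data interpolation (Narcowich et al., 1998). We need constants that do not depend on the dimension.

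**Lemma C.2.** *Let $h\ge1$ be an integer, $L=240Dh$ and $k\ge L$. There is a set $V\subset\mathbb S^{d-1}$ of $h^D$ points, with diameter at most $\sigma$, such that*
$$\mu_k(V)\ge\frac1{4h^D}\Big(1+\frac L{k\sigma^2}\Big)^{-3L}.$$

*Proof.* By a volume argument, the ball of radius $1/2$ about the origin in $\mathbb R^D$ contains a set $Z$ of $h^D$ points at mutual distance at least $1/(2h)$. Let
$$V=\Big\{\frac{(1,\sigma z)}{\sqrt{1+\sigma^2\|z\|^2}}:\ z\in Z\Big\}.$$
Normalization is 1-Lipschitz outside the unit ball, so $V$ has diameter at most $\sigma$. The vectors $(1,\sigma z)$ and $(1,\sigma z')$ span a parallelogram of area at least $\sigma\|z-z'\|$. Their angle therefore satisfies
$$\sin\theta\ge\sigma\|z-z'\|/2. \tag{3}$$

**Case 1: $k\sigma^2\ge L$.** Put $\tau=L/(k\sigma)\le1$ and $\nu=D+2$. For $v\in V$, let $\omega$ consist of the first $D$ coordinates of a uniform unit vector in $\mathbb R^{2\nu+3}$, viewed as an element of $v^\perp$. Every one-dimensional marginal of $\omega$ has density proportional to $(1-s^2)^\nu$. Define
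$$u_v:=\mathbb E\,(v+\mathrm i\tau\omega)^{\otimes k}.$$
This tensor is real by symmetry. It satisfies $\|u_v\|^2\le e^{k\tau^2}$ and $\langle u_v,v^{\otimes k}\rangle=1$. For $v'$ at angle $\theta$ from $v$,
$$\langle u_v,v'^{\otimes k}\rangle=\frac{\int_{-1}^1(1-s^2)^\nu(\cos\theta+\mathrm i\tau s\sin\theta)^k\,ds}{\int_{-1}^1(1-s^2)^\nu\,ds}.$$

The denominator is at least $2/(\nu+1)$. Integrate the numerator by parts $\nu$ times; the boundary terms vanish. By Rodrigues' formula for the Legendre polynomials, the $\nu$-th derivative of $(1-s^2)^\nu$ is bounded by $2^\nu\nu!$. Also $|\cos\theta+\mathrm i\tau s\sin\theta|\le1$. Hence
$$|\langle u_v,v'^{\otimes k}\rangle|\le\frac{2^\nu(\nu+1)!}{(k\tau\sin\theta)^\nu}\le\Big(\frac{4\nu}{k\tau\sin\theta}\Big)^\nu .$$

Suppose $j\le2h\|z-z'\|<j+1$ with $j\ge1$. By (3) and $\nu\le3D$, this bound is at most $(5j)^{-\nu}$. For fixed $z$ there are at most $(2j+3)^D\le(5j)^D$ such points $z'$. So the symmetric matrix $(\langle u_v,v'^{\otimes k}\rangle)_{v,v'}$ has unit diagonal and absolute off-diagonal row sums at most $\sum_j(5j)^{-2}<1/2$.

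Write this matrix as $U^TA$, where $U$ has columns $u_v$ and $A$ has columns $v^{\otimes k}$. Then $\|U\|\,\|A\zeta\|\ge\|\zeta\|/2$ for all $\zeta$, and $\|U\|^2\le h^De^{k\tau^2}$. Therefore
$$\mu_k(V)\ge\frac1{4h^D}\exp\Big(-\frac{L^2}{k\sigma^2}\Big). \tag{4}$$
The claim follows because $s\le2\log(1+s)$ on $[0,1]$.

**Case 2: $k\sigma^2<L$.** Apply (4) with $k=L$ and $\sigma=1$. Removing the normalization cannot decrease the smallest eigenvalue, so the matrix $((1+\langle z,z'\rangle)^L)_{z,z'}$ has smallest eigenvalue at least $e^{-L}/(4h^D)$.

For $0\le j\le L$ we have
$$\binom kj\sigma^{2j}\ge\binom Lj\Big(\frac{k\sigma^2}L\Big)^j\ge\binom Lj\Big(\frac{k\sigma^2}L\Big)^L .$$
Every matrix $(\langle z,z'\rangle^j)_{z,z'}$ is positive semidefinite. Hence
$$\big((1+\sigma^2\langle z,z'\rangle)^k\big)_{z,z'}\succeq\Big(\frac{k\sigma^2}L\Big)^L\big((1+\langle z,z'\rangle)^L\big)_{z,z'}.$$
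Restoring the normalization costs a factor of at most $(1+\sigma^2/4)^k\le e^{L/4}$. Thus
$$\mu_k(V)\ge\frac{e^{-5L/4}}{4h^D}\Big(\frac{k\sigma^2}L\Big)^L .$$
The claim follows from $e^{5/4}<4<(1+L/(k\sigma^2))^2$. ∎

### C.3 From designs to smoothed data

The map in the next lemma is the layered multishift coupler of Wilson (2000), applied in each coordinate.

**Lemma C.3.** *There is a random map $M:\mathbb R^d\to\mathbb R^d$ such that $M(y)\sim\mathcal N(y,\frac{\sigma^2}dI_d)$ for every $y$, and the image of any fixed ball of radius $\sigma$ has expected cardinality at most $7^d$.*

*Proof.* Rescale so that the noise has covariance $I_d$ and the ball has radius $\sqrt d$. The standard normal density is a mixture of uniform densities on intervals $[-W/2,W/2]$. Evaluating the mixture at zero gives $\mathbb E[1/W]=1/\sqrt{2\pi}$.

Draw $W$, cut the line into intervals of length $W$ with a uniform offset, and send each point to the midpoint of its interval. Each fixed point then moves by a standard normal amount. Doing this independently in the $d$ coordinates defines $M$, which is constant on each box of the resulting partition.

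For a fixed real $s$, summing over the intervals $I$ gives
$$\mathbb E\sum_Ie^{-\operatorname{dist}(s,I)^2/2}\le\mathbb E\Big[1+2\sum_{j\ge0}e^{-j^2W^2/2}\Big]\le3+\sqrt{2\pi}\,\mathbb E[1/W]=4 .$$
A box $B$ meets the ball centered at $y$ only if $e^{(d-\operatorname{dist}(y,B)^2)/2}\ge1$. The sum of these quantities over all boxes factors over coordinates. Its expectation is at most $(4\sqrt e)^d\le7^d$. ∎

**Lemma C.4 (transfer).** *Let $V\subset\mathbb S^{d-1}$ have diameter at most $\sigma$ and $\mu_k(V)\ge\mu>0$. Let $S$ be a $\sigma$-smoothed set of $N$ points. Then for every $x\in\mathbb S^{d-1}$,*
$$\Pr\big(P_k(x,S)<\mu/2\big)\le2\cdot7^dN/|V| .$$

*Proof.* Rotate $V$ so that it contains $x$. For $v\in V$, let $R_v$ be the plane rotation taking $x$ to $v$, with $R_x=I$. Then $\|R_v-I\|=\|v-x\|\le\sigma$.

Let $c_1,\dots,c_N$ be the centers of $S$, and let $M_1,\dots,M_N$ be independent copies of the map in Lemma C.3. Define
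$$S_v:=\Big\{\frac{M_j(R_vc_j)}{\|M_j(R_vc_j)\|}:\ j\le N\Big\},\qquad T:=\bigcup_{v\in V}S_v .$$
For fixed $j$, all the points $R_vc_j$ lie within $\sigma$ of $c_j$. Hence $\mathbb E|T|\le7^dN$.

By rotation invariance of the noise, $S_v$ has the law of $R_vS$. Thus $P_k(v,S_v)$ has the law of $P_k(x,S)$. Since $P_k(v,T)\le P_k(v,S_v)$, Lemma C.1 gives
$$|V|\Pr\big(P_k(x,S)<\mu/2\big)\le\mathbb E\,\#\{v\in V:P_k(v,T)<\mu/2\}\le2\,\mathbb E|T| .$$
Dividing by $|V|$ proves the lemma. ∎

**Lemma C.5 (amplification).** *Let $V$ be as in Lemma C.4, with $|V|\ge8\cdot14^dn$, and put $r=\lceil8\log n/d\rceil$. Fix $x\in\mathbb S^{d-1}$, and let $S$ be a $\sigma$-smoothed set of at most $n$ points. With probability at least $1-n^{-3}$, there is $J\subset S$ with $|J|\le r$ and*
$$P_{2k}(x,S\setminus J)\ge\mu^2/4 .$$

*Proof.* Perturb each center independently $2^d$ times, obtaining a set $S^+$. By Lemma C.4, $P_k(x,S^+)\ge\mu/2$ with probability at least $3/4$. Let $A$ be a compact set of noise arrays, of probability at least $1/2$, on which this inequality holds. Define $f$ as in Fact A.4, so that $\mathbb E\,2^f\le4$.

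All but $f$ points of $S^+$ lie in a union $S'\cup S''$, where $P_k(x,S')$ and $P_k(x,S'')$ are both at least $\mu/2$. By Fact A.3, there is a set $J^+\subset S^+$ with $|J^+|\le f$ and
$$P_{2k}(x,S^+\setminus J^+)\ge\mu^2/4 .$$
Choose a smallest such set, breaking ties by a fixed rule.

Now generate $S$ by keeping one uniformly chosen perturbation of each center, independently of $S^+$. Put $J=S\cap J^+$. Any given $r$ points of $S^+$ are all kept with probability at most $2^{-dr}$. Therefore
$$\Pr(|J|\ge r)\le2^{-dr}\,\mathbb E\binom{|J^+|}{r}\le2^{-dr}\,\mathbb E\,2^f\le4\cdot2^{-dr}\le n^{-3}.$$
Since $S\setminus J\subset S^+\setminus J^+$, the lemma follows. ∎

### C.4 Low dimension

*Proof of Theorem 4.3 for $D<256\log n$.* Set $h=\lceil(8\cdot14^dn)^{1/D}\rceil$ and $L=240Dh$, and take $r$ from Lemma C.5. Then $h\le Cn^{1/D}$, so $h^D\le n^C$. By (2), $r\le L\le Cp$.

Let $k\ge3L$ and $k'=\lfloor k/3\rfloor$, so that $k'\ge\max(L,k/4)$. Lemma C.2 provides a design with
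$$\mu_{k'}(V)\ge\mu:=\frac1{4h^D}\Big(1+\frac{4L}{k\sigma^2}\Big)^{-3L}.$$
Fix $i$, condition on $x_i$, and let $S=\{x_j:j\ne i\}$. By Lemma C.5, with probability at least $1-n^{-3}$ there is $J\subset S$ with $|J|\le r$ and $P_{2k'}(x_i,S\setminus J)\ge\mu^2/4$.

It remains to separate $x_i$ from $J$. Put $a=n^{4/D}$, and let $\Pi$ be the projection onto $x_i^\perp$. For $j\ne i$, bounding the Gaussian density by its maximum gives
$$\Pr\Big(\|\Pi(c_j+g_j)\|\le\frac\sigma{3a}\Big)\le\Big(\frac{\sqrt{ed/D}}{3a}\Big)^D\le n^{-4}.$$
The chi-square moment generating function gives
$$\Pr(\|g_j\|\ge2a)\le(\sqrt2\,e^{-a^2})^d\le a^{-d}\le n^{-4}.$$
Thus, with probability at least $1-2n^{-3}$, every point of $S$ makes an angle $\theta$ with $x_i$ satisfying $\sin\theta\ge\sigma/(9a^2)$.

Let $l=\lfloor k'/r\rfloor\ge k/(8r)$. For each such point $y$,
$$P_l(x_i,\{y\})=1-\cos^{2l}\theta\ge\Big(1+\frac1{l\sin^2\theta}\Big)^{-1}\ge\frac1{162a^4}\Big(1+\frac{4L}{k\sigma^2}\Big)^{-1}.$$
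Since $2k'+rl\le k$ and $r\le L$, Fact A.3 yields
$$P_k(x_i,S)\ge\frac{(162a^4)^{-r}}{64h^{2D}}\Big(1+\frac{4L}{k\sigma^2}\Big)^{-7L}.$$
The first factor is at least $e^{-C\Delta}$, because $r\log(162a^4)\le C(1+\log n/d)^2$. The total failure probability over all $i$ is at most $3n^{-2}\le1/n$. Fact A.2 completes the proof. ∎

*Proof of Theorem 4.2.* By the Schur product theorem, $\mu_k(X)$ is nondecreasing in $k$. Hence (1) gives $\lambda_{\min}(G^\infty)\ge B_k\mu_k(X)$ for every $k$. If $\mathcal E_\phi(Cp,\sigma)$ is infinite there is nothing to prove. Otherwise apply Theorem 4.3 at a minimizing $k$.

For finite width, independence of the neurons gives
$$\mathbb E\|G^{(0)}-G^\infty\|_F^2\le3n^2\,\mathbb E\phi'(z)^4/m .$$
At the stated width, Markov's inequality gives $\|G^{(0)}-G^\infty\|_F\le\lambda/2$ with probability at least $1-1/n$. ∎

## D Standard Activations

**Lemma D.1.** *For all $k\ge1$, $ck^\gamma-C\le\log(1/B_k)\le Ck^\gamma$. Here $\gamma=1/2$ for tanh, sigmoid, softplus and swish, and $\gamma=1$ for erf and GELU.*

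*Proof.* Standard Fourier transforms give $\phi^{(s)}(x)=\int_0^\infty\cos(\omega x)\rho(\omega)\,d\omega$, where $\rho$ is a positive multiple of the function below.

| $\phi$ | $s$ | $\rho(\omega)$ |
|---|---|---|
| tanh | 1 | $\omega/\sinh(\pi\omega/2)$ |
| sigmoid | 1 | $\omega/\sinh(\pi\omega)$ |
| softplus | 2 | $\omega/\sinh(\pi\omega)$ |
| swish | 2 | $\omega^2\cosh(\pi\omega)/\sinh^2(\pi\omega)$ |
| erf | 1 | $e^{-\omega^2/4}$ |
| GELU | 2 | $(1+\omega^2)e^{-\omega^2/2}$ |

In each case $\rho$ is positive and integrable, and $\rho(\omega)=e^{-\Theta(\omega^{2\gamma})}$ at infinity.

Gaussian integration by parts gives $b_k=(\mathbb E\phi^{(k)}(z))^2/(k-1)!$. Put $j=k-s\ge0$. For odd $j$ we get $b_k=0$. For even $j$,
$$\sqrt{b_k}=(j+1)^{-(s-1)/2}\int_0^\infty\frac{\omega^je^{-\omega^2/2}}{\sqrt{j!}}\,\rho(\omega)\,d\omega .$$
The fraction is the square root of a Poisson probability, so it is at most one. For $j\ge2$, Stirling's formula shows that it is at most $e^{-j/4}$ when $\omega\le\sqrt j/2$, and at least $cj^{-1/4}$ on $[\sqrt j,\sqrt j+1]$. Hence $b_k=e^{-\Theta(k^\gamma)}$ for large even $j$. Summing the tail proves the lemma. ∎

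*Proof of Theorem 4.4.* Put $\xi=(q^{\gamma-1}\sigma^{-2\gamma})^{1/(1+\gamma)}$. This equals $(q\sigma^2)^{-1/3}$ for $\gamma=1/2$ and $1/\sigma$ for $\gamma=1$. Substituting $k^\gamma=qt$ gives
$$k^\gamma+q\log\Big(1+\frac q{k\sigma^2}\Big)=q\Big[t+\log\big(1+\xi(\xi/t)^{1/\gamma}\big)\Big].$$
Considering $t\ge\xi$ and $t\le\xi$ separately shows that this is at least $q\log(1+\xi)$.

For $q\ge1$, the choice $t=\min(1,\xi)$ has $k\ge q$ and makes the expression at most $Cq\log(1+\xi)$. Rounding $k$ up costs at most a factor of two. Moreover, $q\log(1+\xi)$ changes by only a constant factor when $q$ or $\sigma$ does. By Lemma D.1,
$$\mathcal E_\phi(Cp,\sigma)\le C'H,\qquad\mathcal E_\phi(p/16,\sigma)\ge cH-C .$$
By (2), $(\log n/d)^2\le C(1+\log^2p)$, which is $O(H)$ because $H\ge cp^{2/3}$. Parts 1 and 2 now follow from Theorems 4.2 and 4.1.

For part 3, note that $\|x_i-c_i\|\le2\|g_i\|$ and $\Pr(\|g_i\|>2\sigma)\le1/4$. By Hoeffding's inequality, with probability at least $1-e^{-n/8}$, at least half of the points lie within $5\sigma$ of the common point.

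Let $p'$ be the interpolation degree of this subset. In the notation of Appendix B, $N_{2p'+1}\ge2N_{p'}\ge n$, so $p\le3p'$. Apply part 2 to the subset, with $\min(1,5\sigma)$ in place of $\sigma$. Eigenvalue interlacing finishes the proof. ∎

*Proof of Corollary 4.5.* For fixed $\sigma$, $H$ has the same order as it does at $\sigma=1$. By Theorem 4.4, each of conditions 1 and 2 is therefore equivalent to $H=O(\log n)$.

If $D\ge\log n$, then $p=O(\log n)$ and all the conditions hold. Otherwise put $y=\log n/D>1$, so that $p\asymp(\log n)\,e^y/y$.

For $\gamma=1/2$ we have $H\asymp p^{2/3}$. The condition becomes $e^y/y=O(\sqrt{\log n})$, that is,
$$y\le\tfrac12\log\log n+\log\log\log n+O(1).$$
In this range, replacing $D$ by $d$ changes $y$ by $o(1)$. For $\gamma=1$ we have $H\asymp p$, and the condition becomes $y=O(1)$. ∎

*Proof of Corollary 4.6.* By parts 1 and 3 of Theorem 4.4, polynomial conditioning is equivalent to $H=O(\log n)$. In this range $p\asymp\log n/\log(2\beta)$, so the condition is $p\sigma^2\ge(2\beta)^{-O(1)}$. The ratio $p/\log n$ lies between two fixed powers of $2\beta$, so $p$ may be replaced by $\log n$. ∎
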